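# Movement Penalized Bayesian Optimization on Continuous Domains: Chasing Costs with Few Valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual Bayesian optimization with movement costs, a learner pays both an unknown service cost and the distance between its consecutive actions. The guarantee of Ramesh, Sessa, Krause and Bogunovic compares the learner with $O(\log^2 n)$ times the offline optimum, where $n$ is the number of actions. It is therefore void on continuous domains. We show that the number of actions can be replaced by the number of *valleys* of the service cost. On every compact metric space, costs with $k$ valleys admit a randomized $O(k^2)$-competitive algorithm, and this is optimal. The theorem covers multi-well costs in any dimension and nonnegative polynomials on the line. For the squared exponential kernel and a one-dimensional action, such as the altitude of an airborne wind turbine, it gives every cost function a constant approximation factor with $\tilde O(\sqrt T)$ regret, from noisy bandit feedback in a single episode. The same statement is false for two-dimensional actions, and false for Matérn kernels.

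## 1 Introduction

Bayesian optimization (BO) uses a Gaussian Process (GP) model to optimize an unknown function from noisy evaluations [2], possibly in the presence of changing contexts [3]. Its guarantees depend on the regularity of the function rather than on the number of actions, which makes it suitable for continuous domains.

This feature is lost once changing the action has a price. Motivated by altitude control of airborne wind energy (AWE) systems, Ramesh et al. [1] charge the learner for the distance it moves. Their episodic algorithm has sublinear regret with respect to $O(\log^2 n)$ times the offline optimum. The kernel controls the regret, but it plays no role in the approximation factor, which is inherited from the worst case over arbitrary costs. They propose continuous action spaces and the single-episode setting as open directions. Discretizing more and more finely, however, sends the factor to infinity. This leads to the question we study: *Can the regularity that makes a cost function learnable also give a competitive ratio that does not depend on the number of actions?*

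In this work, we identify a property that does so. A cost has $k$ valleys if, seen from any action, the much cheaper actions occupy at most $k$ small spots. We determine the optimal competitive ratio in terms of $k$, and then find which of the standard kernels force $k$ to be finite.

**Related Work.** With known costs, the problem is a *metrical task system* (MTS) [4]. On $n$ points, the randomized competitive ratio is $O(\log^2 n)$ [5, 6]. It is $\Omega(\log n)$ on every metric and $\Omega(\log^2 n)$ on some [7]. Bounds that are free of $n$ must therefore restrict the costs, and two kinds of restriction have been studied.

The first is to have a *single basin*. Convex costs can be chased with a ratio linear in the dimension [13, 14], and well-conditioned ones with a dimension-free ratio [15]. The nonconvex results of [16, 17, 18] assume controlled growth around one minimizer. Bounding the number of basins is not enough, since unions of two intervals cannot be chased competitively [18, Lemma 2.3].

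The second is *small set chasing*, where the algorithm must move to one of $k$ given points. Its ratio is $\Theta(2^k)$ deterministically [8, 11] and $\Theta(k^2)$ with randomization [10, 7]. The latter upper bound was recently extended to weighted sums of distances to $k$-point sets [12]. These are the closest results to ours. They do not cover wells of differing heights and curvatures, or polynomials, for which we know of no earlier finite ratio. Our theorem contains the $O(k^2)$ bound for small set chasing, with a different proof.

On the learning side, [19] studies BO with movement costs through batched designs, and [20] learns quadratic costs from bandit feedback in stochastic environments.

We borrow several ideas. Recursion on the number of alternatives goes back to [8, 9], and combining online algorithms as experts to [21]. We also use the perturbed leader [22], a metric analogue of the conjugate work function of [14], and rare posterior updates [23]. Our treatment of analytic families follows the Bautin ideal method [24].

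**Contributions.** Our main result is that costs with $k$ valleys have randomized competitive ratio $\Theta(k^2)$ (Theorem 1). The upper bound does not depend on the cardinality, dimension or diameter of the space, or on the horizon. We then show that the same factor is attainable from bandit feedback, in one episode and without knowing $k$ (Theorem 2). Next, we prove that $k$ is finite for analytic costs on an interval, and for costs with nondegenerate interior minimizers in any dimension (Theorem 3). Finally, we exhibit smooth costs on an interval and analytic costs on a square for which no constant factor is possible (Theorem 4).

## 2 Problem Statement

Let $(\mathcal X,d)$ be a compact metric space of actions with diameter $\psi$. Let $\mathcal E$ be a compact subset of a Euclidean space, and let $f:\mathcal X\times\mathcal E\to\mathbb R$ be continuous. The contexts $e_1,\dots,e_T\in\mathcal E$ are arbitrary but fixed in advance.

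The learner starts at $x_0$ and is never reset. In round $t$ it sees $e_t$, chooses $x_t$, and observes $f(x_t,e_t)+\xi_t$ with independent noise $\xi_t\sim\mathcal N(0,\sigma^2)$. As in the AWE application of [1], the *service cost* is the loss relative to the best action:
$$c_e(x)=f(x,e)-\min_{x'}f(x',e).$$
Writing $c_t=c_{e_t}$, the total cost is
$$\mathrm{cost}=\sum_{t=1}^T\big(c_t(x_t)+d(x_{t-1},x_t)\big).$$
Let $\mathrm{OPT}$ be its minimum over all action sequences. The *$\alpha$-approximate regret* is
$$R_T^\alpha=\mathbb E[\mathrm{cost}]-\alpha\cdot\mathrm{OPT}.$$
If $f\ge0$ and $\alpha\ge1$, an upper bound on $R_T^\alpha$ also holds with $f$ itself as the service cost.

### 2.1 Gaussian Process Model

For learning, we assume that $f$ lies in the ball $\mathcal F$ of radius $B$ in the reproducing kernel Hilbert space (RKHS) of a continuous kernel bounded by $1$. In particular $|f|\le B$. Let $\mathcal N_\epsilon$ be the largest size of an $\epsilon$-separated subset of $\mathcal F$ in the supremum norm.

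**Maximum Information Gain.** Let $\gamma_T$ be the maximum of $\frac12\ln\det(I+\mathbf K)$ over kernel matrices $\mathbf K$ of $T$ points, and put $\gamma=1+\gamma_T$.

**Confidence Bounds.** Let $\mu_t$ and $\sigma_t$ be the GP posterior mean and standard deviation after $t$ observations, computed with regularizer $1$.

**Lemma 1** (see [1, Lemma 1]). *With probability at least $1-1/T$, we have $|\mu_t-f|\le\beta\sigma_t$ everywhere and for all $t\le T$, where $\beta=B+\sigma\sqrt{2\ln T+2\gamma_T}$.*

### 2.2 Metrical Task Systems with Few Valleys

When $f$ is known, the learner sees all of $c_t$ before acting, as in an MTS. We restrict these functions as follows. Fix $\delta=10^{-3}$ throughout.

**Definition 1.** Distinct points $u_1,\dots,u_m$ are *separated as seen from $v$* if
$$d(u_i,u_j)\ge\delta\max\{d(u_i,v),\,d(u_j,v)\}\qquad\text{for all } i\ne j.$$
Let $k,K$ be positive integers and let $c:\mathcal X\to\mathbb R_+$ be continuous. A point $u$ is *deep for $v$* if $c(u)<c(v)/K$. We call $c$ a *$(k,K)$-valley function* if, for every $v$, every family separated as seen from $v$ contains at most $k$ points that are deep for $v$.

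The property is unaffected by rescaling $c$ or $d$, and it passes to subsets of $\mathcal X$. Here are the two basic examples.

**Proposition 1.**

(a) *Let $g(x)=\min_{i\le k}\{h_i+s_i\,d(x,z_i)^q\}$ with $h_i,s_i\ge0$ and $q>0$. Every continuous $c$ with $g\le c\le\Lambda g$ is a $(k,K)$-valley function for $K\ge2001^q\Lambda$.*

(b) *A polynomial of degree $D\ge1$ that is nonnegative on a compact $\mathcal X\subset\mathbb R$ is an $(O(D),5)$-valley function on $\mathcal X$.*

## 3 The Chase Algorithm

The algorithm is recursive. Each call works on a compact set $U\subseteq\mathcal X$ and receives an initial $1$-Lipschitz function $w$ on $U$. From there it maintains the *work function*
$$w_t(x)=\min_{y\in U}\{w_{t-1}(y)+c_t(y)+d(y,x)\},$$
which is $1$-Lipschitz and nondecreasing in $t$. It tracks two nondecreasing quantities,
$$b_t=\min_{x\in U}w_t(x),\qquad a_t=\max_{v\in U}\min_{x\in U}\{w_t(x)-d(v,x)\}.$$
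Here $b_t$ is the current optimum, and $a_t\le b_t$ is the height of the highest cone $a+d(v,\cdot)$ lying below $w_t$. The *gap* $b_t-a_t$ measures how uncertain the location of the optimum is.

A call runs in phases. A phase that begins after round $s$ has scale $G=b_s-a_s$ and radius $r=G/120$. A path $\pi=(\pi_{s+1},\dots,\pi_t)$ in $U$ has value
$$W(\pi)=w_s(\pi_{s+1})+\sum_{i=s+1}^tc_i(\pi_i)+\sum_{i=s+1}^{t-1}d(\pi_i,\pi_{i+1}),$$
and it is *cheap* if $W(\pi)<b_s+r$.

Let $S_t$ be the set of starting points of cheap paths that end in round $t$. Let $m_t$ be the largest size of a subset of $S_t$ with pairwise distances greater than $3r$. Prefixes of cheap paths are cheap, so $S_t$ and $m_t$ are nonincreasing within a phase.

Each call also has an integer *budget* $j$ and a parameter $\theta\in\{1,2,4,\dots\}$. With $N=25k$, the root call is $\mathrm{Chase}(\mathcal X,\,d(x_0,\cdot),\,N,\,1)$.

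> **Algorithm 1: $\mathrm{Chase}(U,w,j,\theta)$**
>
> Start at a minimizer of $w$. If $j\le0$, stay there. Otherwise run phases. In a phase that begins after round $s$ at the point $x_s$, apply in each round $t$ the first rule whose condition holds.
>
> 1. **Close.** If $b_t\ge b_s+r$ or $a_t\ge a_s+G/2$, play a minimizer of $w_{t-1}+c_t$ on $U$, discard all children, and end the phase.
> 2. **Wait.** If $\sum_{i=s+1}^tc_i(x_s)\le2Kr$, play $x_s$.
> 3. **Hedge.** Let $M$ be the least element of $\{1,2,4,\dots\}$ that is at least $\max\{m_t,\theta/2\}$. If this is the first hedging round of the phase, or if $M$ has changed, discard all children and begin a new *stage*:
>    - Choose $Z\subseteq S_t$ of size $m_t$ with pairwise distances greater than $3r$.
>    - For each $z\in Z$, let $U_z=\{x\in U:d(x,z)\le4r\}$ and launch the child $\mathrm{Chase}(U_z,\,w_{t-1}|_{U_z},\,j-M,\,M)$.
>    - Draw independent exponential variables $P_z$ of rate $M/(6GN)$.
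>
>    In every hedging round, pass $c_t$ to all children. Play the action of the child $z$ that minimizes its accumulated cost, including round $t$, minus $P_z$.

A minimizer of $w_{t-1}+c_t$ also minimizes $w_t$, so every phase begins at a minimizer of $w_s$. The calls, phases and stages are determined by the costs. Only the choice of which child to follow is random.

### 3.1 Theoretical Guarantees

**Theorem 1.** *There is an absolute constant $C$ such that, on every compact metric space and for every sequence of $(k,K)$-valley functions fixed in advance, Chase satisfies*
$$\mathbb E[\mathrm{cost}]\le CKk^2\cdot\mathrm{OPT}.$$
*Conversely, for every $k$ and every $K\ge2001$, there is a finite metric space on which every randomized algorithm for these functions has competitive ratio $\Omega(k^2)$.*

There is no additive term. By Proposition 1, minima of $k$ isotropic quadratic wells can be chased with ratio $O(k^2)$ in any dimension, whatever their heights and curvatures. Likewise, nonnegative polynomials of degree $D$ can be chased on any compact interval with ratio $O(D^2)$, whatever their coefficients.

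The factor survives when $f$ must be learned.

**Theorem 2.** *Let $\epsilon\in[1/T,1]$. There is a learner, which knows neither $f$ nor $(k,K)$, with the following property. If $f\in\mathcal F$ and every $c_e$ is a $(k,K)$-valley function, then with $\alpha=CKk^2$,*
$$R_T^\alpha=O\Big(\alpha\epsilon T+\sqrt{T\gamma\,\big(\gamma+\log(T\mathcal N_\epsilon)\big)}\Big).$$
*The hidden constant depends only on $B$, $\sigma$ and $\psi$.*

For the squared exponential (SE) kernel on $\mathcal X\times\mathcal E\subset\mathbb R^p$, both $\gamma_T$ and $\log\mathcal N_{1/T}$ are $O(\log^{p+1}T)$ [2, 26]. The regret is then $O(\alpha+\sqrt T\log^{p+1}T)$.

The proofs are in Appendices B and C. We outline the first one. Each completed phase raises $a_t$ or $b_t$ by a constant fraction of its scale, so at the root the scales sum to $O(\mathrm{OPT})$. While a phase lasts, $a_t$ has not risen much. For each child, this forces the existence of an inexpensive path far away from it. That path uses up one valley, so the recursion becomes trivial after about $k$ levels.

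Each level can therefore afford to lose a factor $1+O(1/k)$, at an overhead of $O(k)$ times its scale. This gives $k^2$ in total. Hedging among many children would cost an extra $\log k$, but many children also use up many valleys. The parameters $M$ and $\theta$ trade these two effects against each other.

## 4 Consequences for Standard Kernels

In this section $d$ is Euclidean. The SE kernel with lengthscale $l$ is $\exp(-\|z-z'\|^2/2l^2)$.

**Theorem 3.** *In each of the following cases, all the service costs $c_e$ are $(k,K)$-valley functions for a single pair $(k,K)$.*

(a) *$\mathcal X=[0,1]$ and $f$ is real-analytic on a neighborhood of $\mathcal X\times\mathcal E$. This includes every $f$ in the SE RKHS.*

(b) *$\mathcal X=[0,1]$, $f$ has SE norm at most $B$, and $\max_xc_e(x)\ge\mu>0$ for all $e$. Here $K=5$ and $k=O(1+l^{-2}+\log(2B/\mu))$.*

(c) *$\mathcal X$ is a compact subset of a Euclidean space, $\nabla_x^2f$ is jointly continuous on $\operatorname{int}\mathcal X\times\mathcal E$, and every global minimizer of every $f(\cdot,e)$ is interior and has a positive definite Hessian.*

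In all three cases the factor in Theorems 1 and 2 is independent of $T$. In (a) and (c) it depends on $f$. Case (a) needs both of its hypotheses.

**Theorem 4.** *Let $\mathcal E=[0,1]^3$ and $x_0=0$. Take either $\mathcal X=[0,1]$ with any Matérn kernel, or $\mathcal X=[0,1]^2$ with any SE kernel. There is a single infinitely differentiable $f\in\mathcal F$ such that, for every constant $\alpha\ge1$, every randomized algorithm has $R_T^\alpha=\Omega(T)$ on some context sequence. This holds even if the algorithm knows $f$.*

### 4.1 Altitude Optimization in AWE Systems

In [1, Section 4.1], the movement cost is proportional to the change of altitude, and the wind speed $V(x,e)\ge0$ is modeled with an SE kernel. The generated energy is proportional to
$$\varphi(V)=p_1\min\{V,V_r\}^3-p_2V^2,$$
where $V_r$ is the rated wind speed and $p_1,p_2>0$. We assume $p_1V_r>p_2$, which says that the turbine produces energy at its rated speed. The objective $f=-\varphi(V)$ is not analytic, but our results still apply.

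**Corollary 1.** *Let the altitude range over a compact interval, and let $V$ lie in the SE ball $\mathcal F$. There is a constant $\alpha$, depending on $V$ and $\varphi$ but not on $T$, for which a learner that observes noisy wind speeds achieves $R_T^\alpha=O(\sqrt T\log^{p+1}T)$.*

## 5 Conclusions

We have shown that the number of valleys of the service cost controls the price of not knowing future contexts, with optimal order $k^2$. For one-dimensional actions and the SE kernel, including the AWE model, this gives a constant approximation factor on a continuous domain in a single episode. Theorem 4 shows that other standard settings need a further assumption, such as nondegenerate minimizers.

Our constants are large, and we make no claim of computational efficiency. Efficient versions remain open. So does the exact ratio for polynomials on the line, since the lower bound in Theorem 1 uses other metrics.

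# Supplementary Material

## A The Perturbed Leader

Both algorithms use the following form of the analysis in [22].

**Lemma 2.** *Fix losses $\ell_t(i)\ge0$ for $t\le H$ and $i\le m$, and let $L_t(i)=\sum_{s\le t}\ell_s(i)$. Let $P_1,\dots,P_m$ be independent exponential variables of rate $\zeta$. For $0\le t\le H$, let $i_t$ minimize $L_t(i)-P_i$. Put $\lambda=1+\ln m$, so that $\mathbb E\max_iP_i\le\lambda/\zeta$. Then:*

(i) *$\sum_{s\le t}\ell_s(i_s)\le\min_iL_t(i)+\max_iP_i$ for every $t$.*

(ii) *The expected number of rounds with $i_t\ne i_{t-1}$ is at most $\zeta\min_iL_H(i)+\lambda$.*

*Proof.* Let $\Phi_t=\min_i(L_t(i)-P_i)$. Then $\ell_t(i_t)\le\Phi_t-\Phi_{t-1}$ and $\Phi_t-\Phi_0\le\min_iL_t(i)+\max_iP_i$. This gives (i).

For (ii), we may assume $m\ge2$. Condition on $i_{t-1}=i$ and on all perturbations except $P_i$. Let $Y$ be the lead of $i$ over the runner-up at time $t-1$. By memorylessness, $Y$ is a nonnegative constant plus an exponential variable of rate $\zeta$. A switch requires $Y\le\ell_t(i)$, and we always have $\Phi_t-\Phi_{t-1}\ge\min\{Y,\ell_t(i)\}$. Under this conditioning,
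$$\Pr[i_t\ne i]\le1-e^{-\zeta\ell_t(i)}\le\zeta\,\mathbb E[\Phi_t-\Phi_{t-1}].$$
Remove the conditioning and sum over $t$. ∎

## B Proof of Theorem 1

### B.1 Structure of a Phase

Fix a phase that begins after round $s$. Call its waiting and hedging rounds *inner*. Inner rounds exist only if $G>0$.

Unrolling the recursion gives
$$w_t(x)=\min_\pi\{W(\pi)+d(\pi_t,x)\},\qquad b_t=\min_\pi W(\pi).$$
In particular, cheap paths exist in every inner round. Write $\mathrm{serv}(\pi)=\sum_ic_i(\pi_i)$. Since $w_s$ is $1$-Lipschitz, every index $i$ and every $x\in U$ satisfy
$$W(\pi)+d(\pi_t,x)\ge w_s(\pi_i)+\mathrm{serv}(\pi)+d(\pi_i,x).\tag{1}$$

Let $v$ attain the maximum defining $a_s$, so that $w_s\ge a_s+d(v,\cdot)$. Evaluating at $x_s$ gives $d(v,x_s)\le G$. Hence
$$w_s(y)\ge b_s-2G+d(x_s,y)\qquad\text{for all }y\in U.\tag{2}$$

Because $w_s\ge b_s$, a cheap path has length less than $r$ and service cost less than $r$. By (1) with $x=\pi_t$ and by (2), it stays within $2G+r$ of $x_s$. So all cheap paths and all child domains lie within $3G$ of $x_s$. Two cheap paths that start more than $3r$ apart remain more than $r$ apart.

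**Lemma 3 (remote path).** *Let $t$ be an inner round, and let $z\in U$ satisfy $d(z,x_s)\le3G$. There is a path $(y_{s+1},\dots,y_t)$ in $U$ with service cost at most $5G$ and $d(y_i,z)>G/2$ for all $i$.*

*Proof.* We have $a_t<a_s+G/2=b_s-G/2$. So some $x$ satisfies $w_t(x)-d(z,x)<b_s-G/2$. Let $y$ be a path attaining $w_t(x)$. By (1) and the triangle inequality, for every $i$,
$$w_s(y_i)+\mathrm{serv}(y)-d(z,y_i)<b_s-G/2.$$
Since $w_s(y_i)\ge b_s$, this gives $d(z,y_i)>G/2$. By (2), $w_s(y_i)\ge b_s-5G+d(z,y_i)$, which gives $\mathrm{serv}(y)\le5G$. ∎

**Lemma 4 (few children).** *In every hedging round, $m_t<2k$ and $M\le4k$.*

*Proof.* Suppose $m=m_t\ge2k$, and take $m$ cheap paths that start more than $3r$ apart. In each round $i$, their positions are more than $r$ apart and within $360r$ of $x_s$. They are therefore separated as seen from $x_s$, and at least $m-k\ge m/2$ of them have cost at least $c_i(x_s)/K$. Summing over rounds,
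$$mr>\frac m{2K}\sum_{i=s+1}^tc_i(x_s).$$
Then round $t$ is a waiting round, a contradiction. The bound on $M$ follows by induction from the root, because the parameter $\theta$ of a child is the $M$ of its parent. ∎

**Lemma 5 (a good child).** *The gap of a child never exceeds $4r=G/30$. In a stage consisting of rounds $\tau,\dots,\tau'$, the optimum of some child increases by at most $b_{\tau'}-b_{\tau-1}$.*

*Proof.* For the first claim, take $v=z$ in the child's definition of $a_t$.

For the second, take a path $\pi$ with $W(\pi)=b_{\tau'}$. It is cheap, so it starts in $S_{\tau'}\subseteq S_\tau$. By maximality of $Z$, it starts within $3r$ of some $z\in Z$, and hence stays in $U_z$. Its suffix from round $\tau$ shows that this child's final optimum is at most $b_{\tau'}$. The child's initial optimum is $\min_{U_z}w_{\tau-1}\ge b_{\tau-1}$. ∎

### B.2 Calls with Exhausted Budget

For the analysis, we assign to each call $Q$ a deterministic *allowance* $\varepsilon_t(Q)\ge0$ in each round of its life. The root has allowance zero.

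Let $Q'$ be a child of $Q$ with center $z$. Let $\tau'$ be the last round of its stage, which may have been cut short by an ancestor or by the end of the input. Put $\bar m=m_{\tau'}$. Fix a remote path $y$ for $z$ from Lemma 3, and cheap paths $\pi^1,\dots,\pi^{\bar m}$ that start more than $3r$ apart, all ending in round $\tau'$. Define
$$\varepsilon_t(Q')=\varepsilon_t(Q)+c_t(y_t)+\frac2{\bar m}\sum_{h=1}^{\bar m}c_t(\pi_t^h).$$
The added terms sum over the stage to at most $5G+2r$. So, with sums over the stage,
$$\sum_t\varepsilon_t(Q')\le\sum_t\varepsilon_t(Q)+6G.\tag{3}$$

**Lemma 6.** *If $Q$ has budget $j\le0$, then $c_t(x)\le K\varepsilon_t(Q)$ for every $x$ in its domain and every round $t$ of its life.*

*Proof.* Let $Q_0,\dots,Q_L=Q$ be the chain of calls from the root, with domains $U_0\supseteq\dots\supseteq U_L$. For $i<L$, let $G_i,r_i,M_i,\bar m_i$ refer to the stage of $Q_i$ that launched $Q_{i+1}$. The budget is exhausted, so $\sum_iM_i\ge N$. Also $\operatorname{diam}U_{i+1}\le8r_i$, and Lemma 5 gives $r_{i+1}\le r_i/30$.

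At time $t$, level $i$ supplies one remote point and $\bar m_i$ points on cheap paths, all in $U_i$. Suppose that $c_t(x)>K\varepsilon_t(Q)$. Then every remote point is deep for $x$. By Markov's inequality, so are at least $\bar m_i/2$ of the cheap points of each level $i$. We count the two kinds separately.

*Remote points.* The remote point of level $i$ is at distance more than $G_i/2-4r_i=56r_i$ from $x$. Those of later levels lie in $U_{i+1}$, and so within $8r_i$ of $x$. The remote points are thus separated as seen from $x$, and $L\le k$.

*Cheap points.* The cheap points of level $i$ are more than $r_i$ apart and within $6G_i=720r_i$ of $x$. So they are separated as seen from $x$. At most one of them is within $r_i/2$ of $x$, and we discard it.

Let $u$ be a remaining point of level $i$, and let $u'$ be one of level at least $i+2$. Then
$$d(u',x)\le8r_{i+1}\le\tfrac{8}{30}r_i\le\tfrac35d(u,x),$$
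so $d(u,u')\ge\frac25d(u,x)$. Hence the remaining points of the even levels form a separated family, and so do those of the odd levels. Each family has at most $k$ deep points. Therefore $\sum_i(\bar m_i/2-1)\le2k$, and
$$\sum_i\bar m_i\le4k+2L\le6k.$$

Finally, $M$ is constant during a stage, up to and including its last round. Its definition gives $M_0\le2\bar m_0$ and $M_i\le2\bar m_i+M_{i-1}/2$. Summing,
$$\sum_iM_i\le4\sum_i\bar m_i\le24k<N,$$
a contradiction. ∎

### B.3 Bounding the Cost

Put $A=1200KN$, $\Gamma=42A$ and $\Lambda_j=e^{1+j/N}$. By Lemma 4, every budget exceeds $-4k$, so $\Lambda_j\ge1$ for every call.

**Lemma 7.** *Let $Q$ be a call with parameters $j,\theta$ and initial gap $G_{\rm in}$. Let $\Delta$ be the increase of its optimum over its life. Then*
$$\mathbb E[\mathrm{cost}(Q)]\le\Lambda_j\Big(\Gamma\max\{j,0\}\,\Delta+\frac{A}{\sqrt\theta}\,G_{\rm in}+K\sum_t\varepsilon_t(Q)\Big).$$

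*Proof.* We use induction on $j$. If $j\le0$, the call does not move, and Lemma 6 applies. Let $j\ge1$.

*One stage.* Consider a stage with parameter $M$, during which the optimum of $Q$ increases by $\Delta'$. Moving to the starting point of the first leader costs at most $6G$, and so does each switch between children. Let $Q'$ be the child from Lemma 5.

Condition on the randomness of the children and apply Lemma 2, where $\lambda\le1+\ln M\le2\sqrt M$. The expected cost of the stage is at most
$$\Big(1+\frac MN\Big)\mathbb E[\mathrm{cost}(Q')]+6G+6G\lambda\Big(1+\frac NM\Big)\le\Big(1+\frac MN\Big)\mathbb E[\mathrm{cost}(Q')]+\frac{30GN}{\sqrt M}.$$
Now apply the induction hypothesis to $Q'$. Use Lemma 5, inequality (3), and $(1+M/N)\Lambda_{j-M}\le\Lambda_j$. The expected cost of the stage is at most
$$\Lambda_j\Big(\Gamma(j-1)\Delta'+K\sum_{t\in\text{stage}}\varepsilon_t(Q)+\frac G{\sqrt M}\Big(\frac A{30}+36KN\Big)\Big).\tag{4}$$

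*One phase.* The stages of a phase have distinct values of $M$, each a power of two that is at least $\theta/2$. So the sum of $M^{-1/2}$ over these stages is at most $5/\sqrt\theta$. The waiting rounds cost at most $2Kr$ in total.

In a closing round $t$, the service cost is $b_t-w_{t-1}(x_t)\le b_t-b_{t-1}$. By (2) and $w_s(x_t)\le b_t$, we have $d(x_s,x_t)\le2G+b_t-b_s$. Also $d(x_{t-1},x_s)\le3G$ and $b_{t-1}-b_s\le r$. The closing round therefore costs at most $6G+2(b_t-b_{t-1})$.

Apart from the factor $\Lambda_j$, the terms proportional to $G$ in the phase add up to at most
$$\frac{5G}{\sqrt\theta}\Big(\frac A{30}+36KN\Big)+7KG\le\frac G{\sqrt\theta}\Big(\frac A6+187KN\Big)\le\frac{AG}{3\sqrt\theta}.\tag{5}$$

*All phases.* The scale of a completed phase is at most twice its increase of $a$, plus $120$ times its increase of $b$. Since $a_t\le b_t$, the total increase of $a$ is at most $G_{\rm in}+\Delta$. An unfinished last phase has scale at most $G_{\rm in}+\Delta$. Hence
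$$\sum_{\text{phases}}G\le3G_{\rm in}+123\Delta.$$
So the terms (5) sum to at most $AG_{\rm in}/\sqrt\theta+41A\Delta$. Together with (4) and the closing rounds, the coefficient of $\Delta$ is at most $\Gamma(j-1)+41A+2\le\Gamma j$. ∎

The root has $G_{\rm in}=0$, zero allowance, $j=N$ and $\Delta=\mathrm{OPT}$. Lemma 7 gives
$$\mathbb E[\mathrm{cost}]\le e^2\,\Gamma N\cdot\mathrm{OPT}=O(Kk^2)\cdot\mathrm{OPT}.$$

### B.4 Optimality

By [7, Section 3], there are finite metric spaces on which chasing sets of at most $k$ points has randomized competitive ratio $\Omega(k^2)$. Replace each requested set $S$ by the cost $2d(\cdot,S)$. By Proposition 1(a), this is a $(k,2001)$-valley function.

The offline optimum does not increase. Any algorithm for these costs yields a set chaser that is no more expensive, by playing the point of $S$ nearest to its action. So the lower bound transfers. ∎

## C Proof of Theorem 2

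If $k>T$ or $K>T$, then $\alpha\epsilon T\ge T$ and the bound is trivial. Assume otherwise.

**Experts.** For each pair $k',K'\le T$, consider the functions in $\mathcal F$ whose service costs are all $(k',K')$-valley functions, and choose a maximal $\epsilon$-separated subset of them. For each $g$ in this subset, create an expert that runs Chase with parameters $(k',K')$ on the service costs of $g$.

There are $m\le T^2\mathcal N_\epsilon$ experts. Their actions $x_t^i$ depend only on the contexts and on their own randomness. One expert $i^*$ has parameters $(k,K)$ and $\|g-f\|_\infty\le\epsilon$. The service costs of $g$ and $f$ differ by at most $2\epsilon$, so Theorem 1 gives
$$\mathbb E[\mathrm{cost}(i^*)]\le\alpha\,(\mathrm{OPT}+2\epsilon T)+2\epsilon T.\tag{6}$$

**Learner.** Put $H=\lceil T/\gamma\rceil$ and $\lambda=1+\ln m$. The learner works in epochs. At the start of an epoch it freezes the posterior $(\hat\mu,\hat\sigma)$ and lets $\mathrm{lcb}$ be $\hat\mu-\beta\hat\sigma$ clipped to $[-B,B]$. It then follows the perturbed leader of Lemma 2, with fresh perturbations of rate $\sqrt{\lambda/H}$ and losses
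$$\ell_t(i)=B+\mathrm{lcb}(x_t^i,e_t)+d(x_{t-1}^i,x_t^i)\in[0,2B+\psi].$$
These losses are known before the learner acts in round $t$. The epoch ends after $H$ rounds, or as soon as its sum of $\hat\sigma^2(x_t,e_t)$ reaches $1$.

**Number of epochs.** Let $\Sigma$ be the frozen posterior covariance matrix of the points played in an epoch. The epoch increases the information gain by
$$\tfrac12\ln\det(I+\Sigma)\ge\tfrac12\ln(1+\operatorname{tr}\Sigma).$$
So at most $3\gamma_T$ epochs end by the variance rule, and there are at most $4\gamma$ epochs in all. Each has variance sum at most $2$. By Cauchy–Schwarz, $\sum_t\hat\sigma(x_t,e_t)\le\sqrt{8\gamma T}$.

**Regret.** On the event of Lemma 1, we have $f-2\beta\hat\sigma\le\mathrm{lcb}\le f$. The terms $\min_xf(x,e_t)$ cancel when two trajectories are compared. Lemma 2(i) holds for every prefix, so on this event
$$\mathrm{cost}-\mathrm{cost}(i^*)\le2\beta\sqrt{8\gamma T}+\sum_{\text{epochs}}\Big(\max_iP_i+\psi\,(1+\#\text{switches})\Big).$$

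Condition on the experts' randomness and on the history before an epoch. The frozen losses of the next $H$ rounds, up to the horizon, are then fixed. Ending the epoch early can only reduce the number of switches. By Lemma 2, and since there are at most $H$ switches, each summand has conditional expectation $O(\sqrt{H\lambda})$.

As $\gamma\le2T$, we have $H\le3T/\gamma$, so the sum has expectation $O(\sqrt{\gamma T\lambda})$. Failure of Lemma 1 contributes $O(1)$. Adding (6) proves the theorem. ∎

**Known link functions.** Suppose that the learner observes $V\in\mathcal F$ with noise, and that $f=\phi(V)$ for a known Lipschitz function $\phi$ on $[-B,B]$. Build the experts from the service costs of $\phi(g)$, for $g\in\mathcal F$. Let $\mathrm{lcb}$ be the minimum of $\phi$ over the clipped confidence interval, and shift the losses by $\max|\phi|$ instead of $B$. The same proof applies, with constants that also depend on $\phi$.

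## D Counting Valleys

We repeatedly use one consequence of Definition 1. If $g$ is a $(k,K)$-valley function and the continuous function $c$ satisfies $g\le c\le\Lambda g$, then $c$ is a $(k,\lceil\Lambda K\rceil)$-valley function.

### D.1 Proof of Proposition 1

For (a), take $k+1$ points separated as seen from $v$. Two of them, $u$ and $u'$, attain the minimum in $g$ at the same index $i$. One of the two, say $u$, satisfies
$$d(u,z_i)\ge\tfrac12d(u,u')\ge\tfrac\delta2d(u,v).$$
Then $d(v,z_i)\le2001\,d(u,z_i)$. Hence $c(v)\le\Lambda g(v)\le Kg(u)\le Kc(u)$, and $u$ is not deep for $v$.

Part (b) follows from the next lemma with $\rho=1$, applied to the absolute value of the polynomial after rescaling $\mathcal X$ into $[0,1]$.

**Lemma 8.** *Let $c:[0,1]\to\mathbb R_+$ be continuous, and let $\rho\in(0,1]$. Suppose that on every subinterval of length at most $\rho$ we have $|P|\le c\le2|P|$ for some complex polynomial $P$ of degree at most $D$. Then $c$ is an $(O(D+\log(2/\rho)),5)$-valley function.*

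*Proof.* Consider points that are deep for $v$ and separated as seen from $v$. None of them equals $v$. Each shell $4^{-n-1}<|u-v|\le4^{-n}$ contains at most $1+8/\delta$ of them. Only $O(\log(2/\rho))$ shells have $4^{-n}>\rho/2$. It suffices to show that at most $2D$ of the other shells are occupied.

If more are occupied, we can choose points $u_0,\dots,u_D$ from distinct shells of equal parity. They lie within $\rho/2$ of $v$ and satisfy $|u_{i+1}-v|\ge4|u_i-v|$. Their Lagrange basis polynomials obey
$$|L_i(v)|=\prod_{h\ne i}\frac{|v-u_h|}{|u_i-u_h|}\le3^{-i}\prod_{n\ge1}\frac1{1-4^{-n}}\le\frac32\cdot3^{-i}.$$
Hence $|P(v)|\le\frac94\max_i|P(u_i)|$, and so $c(v)\le\frac92\max_ic(u_i)$. This contradicts the depth of the $u_i$. ∎

### D.2 Proof of Theorem 3

**Lemma 9.** *Let $\Omega$ be a compact subset of a Euclidean space, and let $F$ be real-analytic near $[0,1]\times\Omega$. There is a $k$ such that $|F(\cdot,\omega)|$ is a $(k,5)$-valley function for every $\omega\in\Omega$.*

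*Proof.* Fix $(x^*,\omega^*)$. Extend $F$ holomorphically near this point, and write
$$F(z,\omega)=\sum_iF_i(\omega)(z-x^*)^i.$$
The ring of holomorphic germs at $(x^*,\omega^*)$ is a Noetherian local ring. So the ideal $I$ generated by all the $F_i$ is generated by $F_0,\dots,F_D$ for some $D$. With $\mathfrak m$ the maximal ideal, $F\in I+\mathfrak m^n$ for every $n$. Krull's intersection theorem gives $F\in I$. Thus
$$|F(z,\omega)|\le C'\max_{i\le D}|F_i(\omega)|$$
for $z$ in an open disc around $x^*$ and $\omega$ in a neighborhood $\Omega^*$ of $\omega^*$.

Let $\mathcal G$ be the set of holomorphic functions on this disc that are bounded by $C'$ and whose first $D+1$ Taylor coefficients at $x^*$ have maximum modulus $1$. It is compact by Montel's theorem. For $\omega\in\Omega^*$, the function $F(\cdot,\omega)$ is zero on the disc or a scalar multiple of a member of $\mathcal G$.

Each $g\in\mathcal G$ factors as $(z-x^*)^ig_0$, with $i\le D$ and $g_0(x^*)\ne0$. Choose a smaller closed disc around $x^*$ on which $\max|g_0|<2\min|g_0|$. As $g'\to g$, Hurwitz's theorem shows that $g'$ has exactly $i$ zeros in that disc, and that they tend to $x^*$. Let $P$ be the monic polynomial with these zeros. Then $g'/P\to g_0$ uniformly on the boundary circle, and hence on the disc. So for all $g'$ near $g$, after rescaling $P$, we have $|P|\le|g'|\le2|P|$ on the disc.

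Compactness of $\mathcal G$ gives one disc on which such a bound holds for all $\omega\in\Omega^*$. Now cover $[0,1]\times\Omega$ by finitely many of these neighborhoods. A Lebesgue number of the cover provides $\rho$ for Lemma 8, and the largest degree provides $D$. ∎

**Part (a).** Apply Lemma 9 to $F(x,(e,\nu))=f(x,e)-\nu$, with $\nu\in[\min f,\max f]$. Every $f$ of SE norm at most $B$ extends to an entire function with $|f(z)|\le B\exp(\|\operatorname{Im}z\|^2/l^2)$ [25], so it is covered.

**Part (b).** Fix $e$. Let $F$ be the entire extension of $c_e$, and choose $x^*\in[0,1]$ with $F(x^*)\ge\mu$. Put $\Lambda=1+64/l^2+\ln(2B/\mu)$. All discs below are centered at $x^*$.

On the disc of radius $8$ we have $|F|\le e^\Lambda F(x^*)$. By Jensen's formula, $F$ has $D\le\Lambda/\ln2$ zeros in the closed disc of radius $4$. Write $F=Pg$, where $P$ is monic with exactly these zeros.

On the circle of radius $8$ we have $|P|\ge4^D\ge|P(x^*)|$. By the maximum principle, $|g|\le e^\Lambda|g(x^*)|$ inside it. Thus $\Lambda+\ln|g(x^*)/g|$ is nonnegative and harmonic on the disc of radius $4$, with value $\Lambda$ at the center. By the Poisson formula, its gradient is $O(\Lambda)$ on the disc of radius $1$, which contains $[0,1]$. So $|g|$ varies by a factor of at most $2$ on intervals of some length $\rho=\Omega(1/\Lambda)$. Lemma 8 gives $k=O(\Lambda)$.

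**Part (c).** Fix $e^*$. The global minimizers of $f(\cdot,e^*)$ are isolated, so there are finitely many, say $k$. Surround them by small disjoint closed balls $U_1,\dots,U_k$ in the interior of $\mathcal X$. By continuity, the following hold uniformly for $e$ in a neighborhood of $e^*$:

- The Hessian on each $U_i$ has eigenvalues between two positive constants.
- The minimizer $z_i(e)$ of $c_e$ on $U_i$ lies in the concentric ball of half the radius.
- Outside $\bigcup_iU_i$, the cost $c_e$ lies between two positive constants.

Let $g_i(x)=c_e(z_i(e))+\|x-z_i(e)\|^2$. By Taylor's theorem, $g_i$ is within constant factors of $c_e$ on $U_i$. Outside $U_i$ it lies between two positive constants. So $c_e$ is within constant factors of $\min_ig_i$ everywhere, and Proposition 1(a) applies. Finitely many such neighborhoods cover $\mathcal E$. ∎

### D.3 Proof of Corollary 1

Fix $e$. Suppose first that $V(\cdot,e)$ stays on one side of $V_r$. Then $c_e=\nu-\varphi_\pm(V(\cdot,e))$, where $\varphi_\pm$ is one of two fixed polynomials and $\nu$ lies in a bounded interval. Lemma 9 covers these two families.

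Otherwise $V(\cdot,e)$ takes the value $V_r$. We have
$$\frac{\varphi(V_r)-\varphi(V)}{|V-V_r|}=\begin{cases}(p_1V_r-p_2)(V_r+V)+p_1V^2,&0\le V<V_r,\\ p_2(V+V_r),&V>V_r.\end{cases}$$
For $0\le V\le B$, this ratio lies between two positive constants. So $c_e=\varphi(V_r)-\varphi(V(\cdot,e))$ is within constant factors of $|V(\cdot,e)-V_r|$, which Lemma 9 also covers.

One pair $(k,K)$ therefore serves all contexts. Apply Theorem 2 with the link function $-\varphi$ and $\epsilon=1/T$. ∎

## E Proof of Theorem 4

In the *evader problem* on the grid $\{0,1/n,\dots,1\}$, a player starts at $0$. Each request names a point that the player must not occupy, and the player pays for its movement. This is the $n$-server problem on $n+1$ points. Its randomized competitive ratio is $\Omega(\log n)$, even when an arbitrary additive constant is allowed [7]. Our reduction follows the idea of [18, Lemma 2.3].

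**Lemma 10.** *For every $\alpha'\ge1$ there are $n$ and $\eta>0$ such that, for all large $T'$, every randomized evader has $\mathbb E[\mathrm{cost}]-\alpha'\,\mathrm{OPT}\ge\eta T'$ on some sequence of $T'$ requests.*

*Proof.* Choose $n$ so that no evader is $\alpha'$-competitive. Randomized strategies form a compact product of simplices, and the expected cost on a fixed sequence is continuous. So there is a finite set of sequences such that every strategy has $\mathbb E[\mathrm{cost}]-\alpha'\,\mathrm{OPT}>\alpha'+2$ on one of them. By the minimax theorem, some distribution on this set forces an expected excess of at least $\alpha'+2$.

Concatenate independent samples from this distribution. A different starting point changes the online and offline costs by at most $1$ each, so every sample contributes an expected excess of at least $1$. The samples have bounded length, and we pad to length $T'$ by repeating the last request. ∎

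**The functions.** Write $e=(s,h,\epsilon)\in[0,1]^3$. On the interval, let
$$f(x,e)=\chi\big(h^2-(x-s)^2\big),$$
where $\chi(u)=e^{-1/u}$ for $u>0$ and $\chi(u)=0$ otherwise. This is the restriction of a smooth compactly supported function. It lies in every Sobolev space, and hence in every Matérn RKHS.

On the square, with action $(x,x')$, let
$$f((x,x'),e)=\Big(x'^2-\epsilon^2\big((x-s)^2-h^2\big)\Big)^2\exp\Big(-\frac{\|(x,x',e)\|^2}{2l^2}\Big).$$
A polynomial times this Gaussian lies in the SE RKHS [25]. In both cases, rescale $f$ so that it belongs to $\mathcal F$.

**The contexts.** Take $n$ and $\eta$ from Lemma 10 with $\alpha'=10\alpha$. Put $h=1/n$ and $\epsilon=\min\{1,\eta/(20\alpha)\}$. For each grid point $s$, the context $e=(s,h,\epsilon)$ has two properties:

1. We have $f\ge\mu$ whenever $|x-s|\le3h/4$, for some $\mu>0$ that does not depend on $s$.
2. Every other grid point is the first coordinate of a zero of $f(\cdot,e)$. On the square, the second coordinate of this zero lies in $[0,\epsilon]$.

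In particular $c_e=f(\cdot,e)$. Encode a request $s$ by a block of $J=\lceil1/\mu\rceil$ copies of its context. Use $T'=\lfloor T/J\rfloor$ requests, and repeat the last context in the remaining rounds. By property 2,
$$\mathrm{OPT}\le\mathrm{OPT}_{\rm evader}+\epsilon T'.$$

**The reduction.** Given an algorithm, choose in each block a *mark* $y\in[0,1]$ with $|y-s|>3h/4$. If possible, take the first coordinate of an action played in the block. Otherwise take any such point. In that case the algorithm has paid a service cost of at least $1$ in the block, while a detour to $y$ and back has length at most $2$. So the path from $0$ through all the marks has length at most twice the algorithm's cost.

Define an evader that moves only when its position $s$ is requested, and then goes to the grid point nearest the current mark $y$. That point differs from $s$. Let $y'$ be the mark used in its previous move, or $0$ initially. Since $|y'-s|\le h/2$, we have $|y-y'|\ge h/4$. The move therefore has length at most $|y-y'|+h\le5|y-y'|$.

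So the evader pays at most ten times the algorithm's cost. On the sequence given by Lemma 10,
$$10\,R_T^\alpha\ge\eta T'-10\alpha\epsilon T'\ge\eta T'/2=\Omega(T).\qquad∎$$
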